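# A Short Proof of the Decomposition Theorem for Facility Location with Constraints on Waiting Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the location of a fixed number of identical facilities under a constraint on the probability of a long wait. Baron, Berman, and Krass (2008) reduced this problem to the deterministic problem of minimizing the largest facility load. We give a short proof of their theorem in their model: demand is independent across space, with Poisson streams at points of positive demand and no repeated calls elsewhere, and service is first come, first served with a general distribution of finite mean. The proof shows that each capacity accepts a closed interval of arrival rates. It does not use their monotonicity assumption, and it never compares queues with different numbers of servers. One clause of the published theorem, the converse for multiple-server facilities, is false. We give a counterexample and an exact replacement, and we prove all the other clauses.

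*Key words:* facility location; stochastic demand; queueing; service level; decomposition

## 1. Introduction

A planner of congested service facilities makes two decisions: where to put the facilities, and how large to make them. The first divides the demand, and the second determines how long that demand waits. When all facilities must have the same size, one expects the busiest facility to dictate that size. The planner should then be able to choose locations by balancing loads, and to consider queueing only afterwards.

Location models with congestion are surveyed in Berman and Krass (2002). Early work, such as Marianov and Serra (1998) and Wang et al. (2002), treats discrete demand and Markovian queues. Marianov and Serra already replace a probabilistic service constraint by an upper bound on the arrival rate, an idea that we also use. Baron, Berman, and Krass (2008), henceforth BBK, allow a general spatial distribution of demand and general service times. Their main result, Theorem 1, relates the Stochastic Capacity and Facility Location Problem (SCFLP) to the deterministic Equitable Location Problem (ELP).

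BBK reach this result through a monotonicity hypothesis (their Assumption 1) and a statement about binding constraints (Corollary 1). To verify the hypothesis, they show that facilities receive Poisson input (Theorem 2). They then show that the waiting-time tail is strictly monotone in both arrival rate and capacity, first for the GI/G/1 queue (Proposition 1, extending Weber 1983) and then for the GI/G/N queue (Proposition 2). We know of no other proof. The details are in an online appendix that we have not seen, so our comparison is with the route laid out in the printed article.

We keep BBK's plan of reducing to the busiest facility, and we remove both strict-monotonicity propositions from it. For a single server, the probability of a long wait is a generating function evaluated at the utilization, and everything needed can be read from that identity. For several servers, no strict monotonicity is needed. It is enough that, for each fixed number of servers, the acceptable arrival rates form a closed interval. We use no result of BBK. From queueing theory, the proof takes only the Pollaczek–Khinchine formula and the Kiefer–Wolfowitz stability theorem.

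BBK also assert that, with multiple servers, every optimal location vector of the SCFLP is optimal for the ELP. This fails even under their Assumption 1, because an integer number of servers can absorb a small imbalance at no cost. We determine exactly which vectors are optimal.

The model is described in §2. Section 3 contains the theorem, the three propositions behind it, and the counterexample. Section 4 notes two extensions, and §5 concludes. The propositions are proved in the technical appendix.

## 2. SCFLP Model

Customers are located in a bounded Borel subset $P$ of a Euclidean space. Demand has total rate $\Lambda\in(0,\infty)$ and spatial distribution $F$. BBK describe it as a family of independent renewal streams, one at each point. These are Poisson at the atoms of $F$. At every other point the interrenewal distribution function is below every positive number, so a second call never occurs. We take the streams in equilibrium and make this description precise as follows. The calls form a point process on $P\times\mathbb R$ such that:

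- **(D1)** The expected number of calls from a Borel set $V$ during a Borel time set $B$ is $\Lambda F(V)|B|$.
- **(D2)** The processes of calls from disjoint Borel subsets of $P$ are independent.
- **(D3)** Each atom of $F$ emits a Poisson stream, and almost surely no other point of $P$ emits two calls.

The number of facilities $M$ is fixed. A location vector $\mathbf x=(x_1,\dots,x_M)\in P^M$ is *admissible* if the facilities are at least $\varepsilon$ apart and every point of $P$ is within distance $r$ of a facility. Customers travel at constant speed to a closest facility, with ties settled by a measurable rule. This partitions $P$ into service regions $V_1,\dots,V_M$. The load of facility $j$ and the largest load are

$$\lambda_j(\mathbf x)=\Lambda F(V_j),\qquad L(\mathbf x)=\max_j\lambda_j(\mathbf x)\ge \Lambda/M>0 .$$

Each facility has unlimited waiting room and serves customers in order of arrival. Service requirements are i.i.d. copies of a nonnegative variable $S$ with $ES=1$, independent of the demand. BBK also assume a moment generating function, which we do not need. All facilities have the same capacity $\kappa$, in one of two senses:

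- *Single-server case:* one server works at speed $\kappa=\mu\in(0,\infty)$.
- *Multiple-server case:* there are $\kappa=N\in\{1,2,\dots\}$ servers of unit speed.

Fix $d>0$ and $\alpha\in(0,1)$. A facility meets the *service-level constraint* if its load is below its capacity and its steady-state wait in queue $W$ satisfies $\Pr(W>d)\le\alpha$. A facility with zero load meets it automatically. Given a location cost $C_M$ and a unit capacity cost $c_M>0$, the problem **SCFLP($M$)** is

$$\min_{\mathbf x,\kappa}\; C_M+c_M\kappa\quad\text{subject to $\mathbf x$ admissible and the service-level constraint at every facility.}$$

## 3. Decomposition of SCFLP

We first derive the theorem from a threshold property of the individual facilities. We then establish that property and examine the converse in the multiple-server case.

### 3.1. Equitable Location Problem

The problem **ELP($M$)** is to minimize $L(\mathbf x)$ over admissible $\mathbf x$.

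For a queue with Poisson input of rate $\lambda$ and capacity $\kappa$, let $p(\lambda,\kappa)=\Pr(W>d)$ when $0<\lambda<\kappa$. Set $p(0,\kappa)=0$, and $p(\lambda,\kappa)=1$ for $\lambda\ge\kappa$. Define

$$\lambda(\kappa)=\sup\{\lambda: p(\lambda,\kappa)\le\alpha\},\qquad \kappa(\lambda)=\inf\{\kappa: p(\lambda,\kappa)\le\alpha\},$$

with the convention $\lambda(0)=0$. In the two cases we write $\mu(\lambda)$ and $N(\lambda)$ for $\kappa(\lambda)$. The next lemma combines Propositions 1–3 of §3.2.

**Lemma 1.**

1. *With capacity $\kappa$, facility $j$ meets the service-level constraint if and only if $\lambda_j(\mathbf x)\le\lambda(\kappa)$. Moreover, $\lambda(\kappa)\ge\alpha\kappa$.*
2. *In the single-server case, $\mu\mapsto\lambda(\mu)$ is an increasing bijection of $(0,\infty)$ onto itself.*

**Theorem 1.** *In the model of §2, the following hold for every $M\ge1$.*

1. *ELP($M$) is feasible if and only if SCFLP($M$) is feasible.*
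2. *If $\mathbf x^*$ is optimal for ELP($M$), with value $\lambda^{\max}$, then $(\mathbf x^*,\kappa(\lambda^{\max}))$ is optimal for SCFLP($M$), with cost $C_M+c_M\kappa(\lambda^{\max})$.*
3. *Let $(\mathbf x^*,\kappa^*)$ be optimal for SCFLP($M$).*
   - *(a) In the single-server case, $\mathbf x^*$ is optimal for ELP($M$), whose optimal value is $\lambda(\mu^*)$.*
   - *(b) In the multiple-server case, an admissible $\mathbf x$ is optimal for SCFLP($M$) if and only if $L(\mathbf x)\le\lambda(N^*)$. Every such vector satisfies $\lambda(N^*-1)<L(\mathbf x)\le\lambda(N^*)$. In particular, if ELP($M$) has an optimal solution, its value satisfies $\lambda(N^*-1)<\lambda^{\max}\le\lambda(N^*)$.*

*Proof.* By Lemma 1, for admissible $\mathbf x$,

$$(\mathbf x,\kappa)\text{ is feasible}\iff L(\mathbf x)\le\lambda(\kappa).\tag{1}$$

Some capacity satisfies (1), because $\lambda(\kappa)\ge\alpha\kappa$. There is a least one, by integrality in the multiple-server case and by Part 2 of Lemma 1 in the single-server case. This least capacity is $\kappa(L(\mathbf x))$, and it is a nondecreasing function of $L(\mathbf x)$. Thus SCFLP($M$) amounts to minimizing $\kappa(L(\mathbf x))$ over admissible $\mathbf x$, which gives Parts 1 and 2.

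In the single-server case, $\mu(\cdot)$ is the strictly increasing inverse of $\lambda(\cdot)$. Hence $\mu(L(\mathbf x))$ and $L(\mathbf x)$ have the same minimizers, and $L(\mathbf x^*)=\lambda(\mu^*)$.

In the multiple-server case, $\mathbf x$ is optimal exactly when $(\mathbf x,N^*)$ is feasible, that is, when $L(\mathbf x)\le\lambda(N^*)$. No admissible vector is feasible with $N^*-1$ servers, so (1) gives $L(\mathbf x)>\lambda(N^*-1)$. When $N^*=1$, this is simply $L(\mathbf x)>0$. The last assertion follows from Part 2. ∎

Theorem 1 contains every assertion of BBK's Theorem 1 except the one refuted in §3.3. Like theirs, it does not claim that the minimum in ELP($M$) is attained.

### 3.2. Arrival Process and Waiting Times

We begin by showing that the input to a facility depends on its service region only through the load. This is BBK's Theorem 2. Our proof is a direct form of the classical argument for sums of sparse streams (Grigelionis 1963).

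**Proposition 1.** *Under (D1)–(D3), the arrivals to facility $j$ form a Poisson process of rate $\lambda_j(\mathbf x)$.*

Facility $j$ therefore meets the service-level constraint exactly when $p(\lambda_j(\mathbf x),\kappa)\le\alpha$. It remains to study $p$.

**3.2.1. Single-Server Case.** Let $R_1,R_2,\dots$ be i.i.d. with density $\Pr(S>s)$, $s\ge0$. We use the following standard result (Asmussen 2003, Chapter VIII).

*Pollaczek–Khinchine formula.* If $\rho=\lambda/\mu<1$, then $\mu W$ is distributed as $R_1+\dots+R_G$, where $G$ is independent of the $R_i$ and $\Pr(G\ge n)=\rho^n$ for $n\ge0$.

Let $K(u)=\min\{n:R_1+\dots+R_n>u\}$. The sum in the formula exceeds $\mu d$ exactly when $G\ge K(\mu d)$. Conditioning on the $R_i$ gives

$$p(\lambda,\mu)=E\big[(\lambda/\mu)^{K(\mu d)}\big],\qquad 0\le\lambda\le\mu,\tag{2}$$

where the two endpoints agree with our conventions. This way of writing the tail of a geometric sum is well known; see Kalashnikov (1997).

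**Proposition 2.** *In the single-server case, $p(\lambda,\mu)\le\alpha$ if and only if $\lambda\le\lambda(\mu)$. The function $\lambda(\mu)$ is continuous and strictly increasing, and $\alpha\mu\le\lambda(\mu)<\mu$. It is therefore a bijection of $(0,\infty)$ onto itself.*

**3.2.2. Multiple-Server Case.** Here we work with individual customers. Let $W_n$ be the wait of customer $n=0,1,\dots$ when customer $0$ finds the system empty. We use the stability theorem of Kiefer and Wolfowitz (1955) for Poisson input; see also Whitt (1982).

*Kiefer–Wolfowitz theorem.* If $\lambda<N$, then $W_n$ converges in distribution to the finite steady-state wait $W$. If $\lambda\ge N$, then $W_n\to\infty$ in probability.

**Proposition 3.** *In the multiple-server case, $p(\lambda,N)\le\alpha$ if and only if $\lambda\le\lambda(N)$. Moreover, $\alpha N\le\lambda(N)<N$.*

The proof approaches the steady state monotonically from an empty system, as in Kiefer and Wolfowitz (1955) and Loynes (1962). Its last step is an elementary instance of the principle that Poisson arrivals see time averages (Wolff 1982).

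### 3.3. The Converse in the Multiple-Server Case

Part 3 of BBK's Theorem 1 states that an optimal location vector for SCFLP($M$) is optimal for ELP($M$) under both capacity models. The following example shows that this cannot be proved for multiple servers.

**Example 1 (Uniform Demand on a Line).** Let $P=[0,1]$ with $F$ uniform, and take $M=2$, $r=1$, $\varepsilon=1/4$, and exponential service. For $0\le\delta\le1/4$, the vector $\mathbf x_\delta=(1/4-\delta,\,3/4)$ is admissible and has $L(\mathbf x_\delta)=\Lambda(1+\delta)/2$. Thus $\mathbf x_0$ is optimal for the ELP, and $\mathbf x_\delta$ is not when $\delta>0$.

Take $\Lambda=\alpha$. Then $L(\mathbf x_\delta)\le\alpha\le\lambda(1)$, so one server suffices and every $\mathbf x_\delta$ is optimal for the SCFLP. Light traffic is not essential. Unless $\Lambda/2$ is one of the countably many numbers $\lambda(N)$, we have $\Lambda/2<\lambda(N^*)$. Part 3(b) of Theorem 1 then makes $\mathbf x_\delta$ optimal for all small $\delta$.

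BBK's Assumption 1 holds in this example. It requires $\mu(\lambda)$, $\lambda(\mu)$, and $\lambda(N)$ to be strictly increasing and $N(\lambda)$ to be nondecreasing. Propositions 1–3 cover everything except $\lambda(N)$. For that, Erlang's delay formula gives, for $0<\lambda<N$,

$$p(\lambda,N)=e^{-(N-\lambda)d}\Big[1+\Big(1-\frac\lambda N\Big)\sum_{i=1}^N\frac{N(N-1)\cdots(N-i+1)}{\lambda^i}\Big]^{-1}.$$

This is continuous in $\lambda$ and strictly decreasing in $N$. Hence $p(\lambda(N),N+1)<\alpha$, and so $\lambda(N+1)>\lambda(N)$.

The error does not affect the use of the ELP to find an optimal design, which requires only Parts 1 and 2 of Theorem 1.

## 4. Extensions of the SCFLP

*Nonlinear capacity costs:* The proof uses the objective only to prefer smaller capacities. Theorem 1 therefore holds for any cost that is strictly increasing in $\kappa$, with the formula for the optimal cost changed accordingly.

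*General assignment rules:* Proposition 1 uses only that the service regions are Borel sets and that travel time is a measurable function of the customer's origin. The closest-facility rule can be replaced, in both problems, by any rule with these properties. Both extensions are also discussed by BBK.

## 5. Summary

The decomposition of the SCFLP rests on the equivalence (1): a design is feasible exactly when its largest load is at most the threshold of the chosen capacity. With one adjustable server, the threshold varies continuously, so the SCFLP and the ELP have the same optimal locations. With an integer number of servers, the threshold moves in steps. The optimal locations are then all those whose largest load fits under the optimal step, and they can include vectors that are not optimal for the ELP.

## Technical Appendix

**Proof of Proposition 1.** Delaying each call by a travel time that depends only on its origin preserves (D1)–(D3), so we may ignore travel. The atoms of $F$ in $V_j$ contribute independent Poisson streams with summable rates, independent of the rest of $V_j$. It thus suffices to treat a set $V$ containing no atoms.

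Let $g:\mathbb R\to[0,1]$ be Borel and vanish outside a bounded interval $J$. The probability generating functional determines the law of a point process (Daley and Vere-Jones 2008, Chapter 9), so we must show that

$$E\prod_t(1-g(t))=\exp\Big(-\Lambda F(V)\int g\Big),\tag{3}$$

where $t$ runs over the times of calls from $V$.

Partition $V$ into finitely many Borel cells $U_k$ of diameter at most $h$. Let $X_k$ count the calls from $U_k$ during $J$. Let $Q_k=\prod(1-g(t))$ and $Z_k=\sum g(t)$, both taken over these calls. Then

$$0\le Q_k-(1-Z_k)\le X_k\mathbf 1\{X_k\ge2\},$$

and $a_k:=EZ_k=\Lambda F(U_k)\int g$ by (D1). By (D2), the two sides of (3) are $\prod_k EQ_k$ and $\prod_k e^{-a_k}$. All factors lie in $[0,1]$, so the two sides differ by at most

$$\sum_k|EQ_k-e^{-a_k}|\le E\sum_kX_k\mathbf 1\{X_k\ge2\}+\frac12\sum_ka_k^2 .$$

Let $h\to0$. The number of calls from $V$ during $J$ is integrable, and by (D3) these calls have distinct origins. The first term therefore vanishes by dominated convergence. The second vanishes because $\sum_kF(U_k)^2$ is at most the $F\otimes F$ measure of $\{(y,y')\in V^2:|y-y'|\le h\}$, which tends to zero since $V$ contains no atoms. ∎

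**Proof of Proposition 2.** Put $\varphi(\rho,\mu)=E\rho^{K(\mu d)}$ for $\rho\in[0,1]$. Since $1\le K(\mu d)<\infty$ almost surely, $\varphi(\cdot,\mu)$ increases continuously and strictly from $0$ to $1$, and $\varphi(\rho,\mu)\le\rho$. The equation $\varphi(\rho,\mu)=\alpha$ thus has a unique root $\rho(\mu)\in[\alpha,1)$. By (2), $p(\lambda,\mu)\le\alpha$ if and only if $\lambda\le\mu\rho(\mu)$. Hence $\lambda(\mu)=\mu\rho(\mu)$.

Because $K$ is nondecreasing, so is $\rho(\mu)$, and $\lambda(\mu)$ is strictly increasing.

The sums $R_1+\dots+R_n$ have densities, so for each fixed $\mu$, almost surely $K$ is constant near $\mu d$. By bounded convergence, $\varphi$ is continuous in $\mu$. Strict inequalities $\varphi(\rho_-,\mu)<\alpha<\varphi(\rho_+,\mu)$ therefore persist under small changes of $\mu$. This proves that $\rho(\mu)$, and with it $\lambda(\mu)$, is continuous. ∎

**Proof of Proposition 3.** Fix $N$. Let customer $n$ have requirement $S_n$ and arrive at time $T_n/\lambda$, where $T_0=0$ and the increments $T_{n+1}-T_n$ are independent unit exponentials. A customer starts service as soon as fewer than $N$ earlier customers remain. Hence

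$$W_n=\max{}^{(N)}\big\{\,W_k+S_k-(T_n-T_k)/\lambda:\ 0\le k<n\,\big\},\tag{4}$$

where $\max^{(N)}$ is the $N$th largest entry of the list after $N$ zeros have been added to it. This is a scalar form of the Kiefer–Wolfowitz recursion.

Induction in (4) gives two facts. First, on each sample path $W_n$ is continuous and nondecreasing in $\lambda$. Second, deleting customer $0$ cannot increase $W_n$. The deletion leaves a variable distributed as $W_{n-1}$, so $W_n$ increases stochastically with $n$. The Kiefer–Wolfowitz theorem and monotone convergence now give, for every $\lambda>0$,

$$p(\lambda,N)=\lim_n\Pr(W_n>d)=\sup_n\Pr(W_n>d).\tag{5}$$

By the first fact, each $\Pr(W_n>d)$ is nondecreasing and left-continuous in $\lambda$. Both properties pass to the supremum. Since $p(N,N)=1$, the set $\{\lambda\ge0:p(\lambda,N)\le\alpha\}$ is a closed interval $[0,\lambda(N)]$ with $\lambda(N)<N$.

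It remains to show that $\lambda(N)\ge\alpha N$. Let $A_k=(T_{k+1}-T_k)/\lambda$. Let $Y_k\ge0$ be the time from arrival $k$ until fewer than $N$ of customers $0,\dots,k$ remain. Since $A_k$ is exponential and independent of $Y_k$,

$$\Pr(W_{k+1}>0)=\Pr(A_k<Y_k)=E\big(1-e^{-\lambda Y_k}\big)=\lambda\,E\min(A_k,Y_k).$$

All $N$ servers are busy for the first $\min(A_k,Y_k)$ time units after arrival $k$. They cannot perform more work than has arrived, so

$$N\sum_{k<n}\min(A_k,Y_k)\le\sum_{k<n}S_k .$$

Taking expectations gives $\frac1n\sum_{k=1}^n\Pr(W_k>0)\le\lambda/N$. By (5), $p(\lambda,N)\le\lambda/N$, and therefore $\lambda(N)\ge\alpha N$. ∎
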